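\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Const}{\mathit{Const}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\word}{\mathrm{word}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\DEN}[1]{\llbracket#1\rrbracket}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\PSPACE}{\textsc{PSpace}}
\newcommand{\EXPSPACE}{\textsc{ExpSpace}}

\title{A Dichotomy for Branching-Time Model Checking\\ of Gap-Order Constraint Systems}
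\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gap-order constraint systems (GCS) operate on integer variables, with steps
constrained by inequalities $x-y\ge g$ for $g\ge0$. Mayr and Totzke proved that
model checking GCS is decidable for the logic EF and undecidable for EG. We
locate the boundary among all logics built from gap clauses, boolean
connectives and regular path modalities, interpreted over maximal paths. Model
checking is decidable if and only if every modality is \emph{tame}, which is a
decidable condition on its syntactic preorder. Tame modalities include
reachability, B\"uchi fairness, modular counting along terminating paths and
all regular properties of actions. They can be nested and negated freely, and
model checking remains in \EXPSPACE. Any other regular modality is undecidable
already for a fixed formula that uses it once. As an application, branching
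bisimilarity with explicit divergence is decidable between GCS and finite
systems.
\end{abstract}

\section{Introduction}
A counter machine owes its power to exact increments and decrements
\cite{Min67}. Gap-order constraint systems \cite{Rev93,BP14} give up this
exactness. A step can require that two values lie at least a given distance
apart, but it cannot require that they differ by exactly one. This is enough to
make reachability decidable.

A temporal formula can restore what the system has lost. An atomic proposition
detects an inexact update, and a modality such as ``along some path, always''
excludes all paths that contain one. We ask which modalities can be used in
this way, and whether all the others are decidable.

\paragraph{Previous work.}
Revesz \cite{Rev93} showed that Datalog programs with gap-order constraints can
be evaluated in closed form, which gives a finite description of the
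reachability relation of a GCS. \v{C}er\=ans \cite{Cer94} proved that CTL model
checking is undecidable even for systems that only compare values. For such
systems, extended with periodicity constraints, Bozzelli and Gascon \cite{BG06}
found a decidable fragment of CTL* that extends EF. For GCS, Bozzelli and
Pinchinat \cite{BP14} showed that fairness and the existential fragment of CTL*
over positive constraints are \PSPACE-complete, whereas the universal fragment
is undecidable. These two fragments are not closed under negation.

The closest work is that of Mayr and Totzke \cite{MT16}, who allow arbitrary
negation. Their main theorem states that EF model checking is decidable for GCS
and that EF formulae define effectively gap definable sets. They give a
\PSPACE\ lower bound and an Ackermannian upper bound, and they prove EG
undecidable. All of these results concern particular fragments, and we know of
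no earlier classification of modalities for GCS.

\paragraph{Our contribution.}
We consider every modality $\E_L(\psi_1,\dots,\psi_k)$ that asks for a maximal
path on which the actions and the truth values of $\psi_1,\dots,\psi_k$ form a
word in a regular language $L$ of finite and infinite words. We define when $L$
is \emph{tame} (Definition~\ref{def:tame}) and prove the following.
\begin{enumerate}
\item If $L$ is not tame, then model checking GCS is undecidable for a fixed
formula that applies $\E_L$ to gap formulae (Theorem~\ref{thm:undec}).
\item If all modalities in a formula are tame, then its denotation is
effectively gap definable (Theorem~\ref{thm:dec}). Model checking such formulae
is in \EXPSPACE, with numbers in binary and the automata for the modalities as
part of the input (Theorem~\ref{thm:space}).
\end{enumerate}
The decidability of EF and the undecidability of EG are two instances. The
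criterion also shows that one may ask for a path on which $\psi$ holds
infinitely often, but not for one on which it holds from some point on. One may
ask for a terminating path on which the number of violations of $\psi$ is
divisible by a given number, but not for one on which it is zero.

The usual well-quasi-order argument does not apply here, because the formulae
observed along a path may bound distances from above. Our main tool is
Lemma~\ref{lem:widen}, which pulls the values on a path apart while keeping its
word acceptable. We combine it with a separation of small and large values in
the style of Rackoff \cite{Rac78}, and with the reduction of recurrence to
infinite cliques used in \cite{TL08,BGLZ24}.

\section{Gap-Order Constraint Systems}\label{sec:gcs}
We use the model of \cite{MT16}. Let $\Var\ne\emptyset$, $\Const\subseteq\Z$
and $\Act$ be finite sets of variables, constants and actions. A
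\emph{valuation} is a map $\nu:\Var\to\Z$. A \emph{gap clause} has the form
$x-y\ge g$, where $x,y$ are variables or constants and $g\in\Z$. It is
\emph{positive} if $g\ge0$. A \emph{gap constraint} is a conjunction of clauses
and a \emph{gap formula} is a boolean combination of clauses. The sets that gap
formulae define are \emph{gap definable}.

\begin{definition}
A \emph{GCS} is a finite set of positive gap constraints over $\Var$, a primed
copy $\Var'$ and $\Const$, each labeled by an action. There is a step
$\nu\step{a}\nu'$ if some constraint labeled $a$ holds when $\Var$ is
interpreted by $\nu$ and $\Var'$ by $\nu'$. A \emph{deadlock} is a valuation
without outgoing steps. A path is \emph{maximal} if it is infinite or ends in a
deadlock.
\end{definition}

The comparisons $<$, $\le$ and $=$ are positive constraints, so a finite
control can be kept in a variable.

We measure sets of valuations by the largest distance that matters to them. The
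\emph{gaps} of a tuple $\bar a\in\Z^m$ are the intervals between its
consecutive distinct entries. The \emph{length} of a gap is the difference of
these two entries.

\begin{definition}
Let $K\ge1$. Write $\bar a\equiv_K\bar b$ if for all $i,j$ the differences
$a_i-a_j$ and $b_i-b_j$ are equal, or both at least $K$, or both at most $-K$.
A set of tuples is \emph{$K$-invariant} if it is a union of $\equiv_K$-classes.
\end{definition}

Equivalently, the two tuples are ordered in the same way, and corresponding
gaps have equal lengths or both have length at least $K$. There are at most
$(2mK)^m$ classes in $\Z^m$. Each is defined by a gap constraint and has a
member in $[0,mK]^m$. A clause $x-y\ge g$ between variables is $K$-invariant
when $|g|<K$, and $K$-invariance persists when $K$ grows. We call a number
\emph{$D$-close} to $\bar b$ if it lies in $[\min\bar b-D,\max\bar b+D]$. The
next lemma is the standard back-and-forth property of the integer order.

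\begin{lemma}\label{lem:extend}
If $\bar a\equiv_{(r+1)K}\bar b$ and $\bar a'\in\Z^r$, then
$(\bar a,\bar a')\equiv_K(\bar b,\bar b')$ for some $\bar b'\in\Z^r$ whose
entries are $rK$-close to $\bar b$. Hence projecting away $r$ coordinates of a
$K$-invariant set leaves an $(r+1)K$-invariant set.
\end{lemma}
\begin{proof}
If a gap has the same length in $\bar a$ and $\bar b$, copy the entries of
$\bar a'$ that lie in it. Any other gap has length at least $(r+1)K$ in both
tuples. The entries of $\bar a'$ split it into at most $r+1$ parts, and one of
these has length at least $K$. In the copy, truncate the lengths of the other
parts to at most $K$ and give this part the remainder, which is at least $K$.
Outside the range of $\bar a$, truncate all gaps to length at most $K$.
\end{proof}

\section{Branching-Time Logics with Regular Modalities}
Fix an arity $k$ and put $\Gamma=\{0,1\}^k$ and $\Sigma=\Act\times\Gamma$. A
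\emph{trace} is an element of $\Sigma^*\Gamma\cup\Sigma^\omega$. An
\emph{automaton} is a nondeterministic B\"uchi automaton over $\Sigma$ that
also has a set of states $F_\gamma$ for each $\gamma\in\Gamma$. It accepts a
finite trace $w\gamma$ if some run on $w$ ends in $F_\gamma$. A
\emph{modality} is the set $L$ of traces accepted by an automaton. Formulae are
given by
\[
\psi::=\mathcal C\mid\mathit{true}\mid\neg\psi\mid\psi\wedge\psi
\mid\E_L(\psi_1,\dots,\psi_k),
\]
where $\mathcal C$ is a gap clause over $\Var$ and $\Const$, and $L$ is a
modality of arity $k$, presented by an automaton.

Only the last construct needs a definition. Let $\beta(\nu)\in\Gamma$ list the
truth values of $\psi_1,\dots,\psi_k$ at $\nu$. For a path
$\pi=\nu_0\step{a_0}\nu_1\step{a_1}\cdots$ let
\[
\word(\pi)=(a_0,\beta(\nu_0))\,(a_1,\beta(\nu_1))\cdots,
\]
with one letter for each step. The trace of $\pi$ is $\word(\pi)$ if $\pi$ is
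infinite, and $\word(\pi)\beta(\nu_m)$ if $\pi$ ends in $\nu_m$. Then
$\nu\models\E_L(\psi_1,\dots,\psi_k)$ if some maximal path from $\nu$ has its
trace in $L$. We write $\DEN\psi$ for the set of valuations that satisfy
$\psi$. \emph{Model checking} asks, given a GCS, $\nu$ and $\psi$, whether
$\nu\models\psi$.

Every finite path extends to a maximal one. So the operators
$\langle a\rangle$, $EF$, $EG$ and $E(\cdot\,U\cdot)$ of \cite{MT16} are
modalities, as is every existentially quantified path formula of CTL*.

Our criterion uses the ordered version of Arnold's syntactic congruence
\cite{Arn85,PP04}. For $u,v\in\Sigma^+$ write $u\preceq v$ if for all
$\alpha\in\Sigma^*$,
\begin{align}
\alpha u\eta\in L&\implies\alpha v\eta\in L
 &&\text{for all traces }\eta,\label{eq:once}\\
\alpha(u\eta)^\omega\in L&\implies\alpha(v\eta)^\omega\in L
 &&\text{for all }\eta\in\Sigma^*.\label{eq:often}
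\end{align}
Write $u\simeq v$ if $u\preceq v\preceq u$. Two words are \emph{parallel} if
they have the same sequence of actions.

\begin{definition}[Tame Modalities]\label{def:tame}
A \emph{trap} for $L$ is a pair of parallel words $u,v\in\Sigma^+$ such that
\begin{equation}\label{eq:trap}
uu\simeq u\qquad\text{and}\qquad uv\simeq vu\simeq vv\simeq v,
\end{equation}
but $u\not\preceq v$. A modality is \emph{tame} if it has no trap.
\end{definition}

Think of $u$ as a correct update and of $v$ as a faulty one. By
\eqref{eq:trap}, any number of correct updates looks like one, and a fault can
never be repaired. In a trap, a fault can moreover cause rejection. Tameness is
a local variant of the inequality between the identity and the idempotents that
characterizes the polynomial closure of the group languages \cite{Pin96}. We
will not need that characterization.

Suppose that the automaton for $L$ has state set $Q$ of size $q$. The
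\emph{profile} of $w\in\Sigma^*$ is a boolean matrix indexed by
$Q\times\{0,1\}$. Its entry at $((p,i),(p',i'))$ is $1$ if there is a run on
$w$ from $p$ to $p'$ such that $i'=1$ exactly when $i=1$ or some transition of
the run enters a B\"uchi state. The profile of a concatenation is the product
of the profiles, and there are at most $s=2^{4q^2}$ profiles. Replacing
disjoint nonempty factors of a trace, even infinitely many, by nonempty words
with the same profiles does not affect acceptance.

\begin{lemma}\label{lem:order}\
\begin{enumerate}
\item The preorder $\preceq$ is compatible with concatenation, and words with
the same profile are $\simeq$-equivalent. In \eqref{eq:once} it suffices to
consider finite and ultimately periodic $\eta$.
\item If $u_i\preceq v_i$ for all $i\in\N$ and $u_0u_1\cdots\in L$, then
$v_0v_1\cdots\in L$.
\item In space polynomial in the automaton one can enumerate the profiles of
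nonempty words, compare them under $\preceq$, and decide whether $L$ is tame.
\end{enumerate}
\end{lemma}
\begin{proof}
Compatibility follows from the definition and the identity
$\alpha(wu\eta)^\omega=\alpha w(u\eta w)^\omega$. The rest of point 1 follows
from the replacement property of profiles, since by Ramsey's theorem every
infinite word factors as $w_0w_1w_2\cdots$ with $w_1,w_2,\dots$ of equal
profile.

For point 2, apply Ramsey's theorem to both sequences at once. This groups them,
at the same indices, into blocks $U_i\preceq V_i$ such that $U_1,U_2,\dots$
share a profile and so do $V_1,V_2,\dots$. Then $U_0U_1^\omega\in L$, so
$V_0U_1^\omega\in L$ by \eqref{eq:once}, and $V_0V_1^\omega\in L$ by
\eqref{eq:often}. Hence $v_0v_1\cdots\in L$.

For point 3, one recognizes the profile of a word, or the profiles of two
parallel words, by guessing the words letter by letter. Savitch's theorem makes
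this deterministic. Whether $w\gamma$ or $we^\omega$ belongs to $L$ can be read
off the profiles of $w$ and $e$. By point 1, all quantifiers in the definitions
of $\preceq$ and of a trap can therefore range over profiles and $\Gamma$.
\end{proof}

\begin{example}\label{ex:tame}
If $u\preceq uv$ for all parallel $u,v$, then $L$ is tame, because
\eqref{eq:trap} gives $uv\simeq v$. This covers the following modalities.
\begin{itemize}
\item $EF\psi$, and its variant $\langle\tau^*\rangle\psi$ in which $\psi$ must
be reached using only the action $\tau$.
\item $E(GF\psi_1\wedge\dots\wedge GF\psi_k)$: on some infinite path every
$\psi_i$ holds infinitely often.
\item $EGF_\tau\psi$: on some infinite path of $\tau$-steps, $\psi$ holds
infinitely often.
\end{itemize}
The modality $\langle a\rangle$ is tame. It depends on the first two positions
only, so \eqref{eq:trap} gives $u\simeq uu\simeq uuv\simeq v$. A modality that
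depends only on the actions is tame, since parallel words are then equivalent.
Finally, let $L$ consist of the finite traces in which the number of $1$s is
divisible by $m$. By $uu\simeq u$ and $vv\simeq v$, the numbers of $1$s in $u$
and in $v$ are divisible by $m$. So $u\simeq v$ and $L$ is tame.
\end{example}

\begin{example}
The letters $u=(a,1)$ and $v=(a,0)$ form a trap for $EG\psi$ and for
$E(FG\psi)$. The letters $u=(a,10)$ and $v=(a,00)$ form a trap for
$E(\psi_1U\psi_2)$.
\end{example}

\section{Undecidability of Model Checking Non-Tame Modalities}
\begin{theorem}\label{thm:undec}
For every modality $L$ that is not tame there are gap formulae
$\varphi_1,\dots,\varphi_k$ such that model checking GCS against the fixed
formula $\E_L(\varphi_1,\dots,\varphi_k)$ is undecidable. This holds even for
GCS that use only the comparisons $<$, $\le$ and $=$.
\end{theorem}
\begin{proof}
Let $(u,v)$ be a trap. We reduce from the halting problem for a deterministic
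machine $M$ with two counters over $\N$, both initially zero \cite{Min67}. As
in the proof for EG in \cite{MT16}, an inexact update is recognized by
comparing the old and the new counter value. Since $L$ is arbitrary, we must
also ensure that the simulation neither deadlocks nor runs forever.

Besides its control state, the GCS has counters $c_1,c_2$, a budget $b$, and
variables $\lo,\hi$ and $p_i,\bar p_i$ for $1\le i\le k$. Put
\[
\varphi_i=\bigl(\neg(\hi-\lo\ge2)\wedge p_i=1\bigr)\vee
\bigl(\hi-\lo\ge2\wedge\bar p_i=1\bigr).
\]
A \emph{block} for parallel words $(w,\bar w)$ is a chain of $|w|$ control
states. All steps that leave its $j$-th state carry the $j$-th action of $w$.
All steps that enter this state set $(p_i)_i$ and $(\bar p_i)_i$ to the bit
vectors of the $j$-th letters of $w$ and $\bar w$. Steps inside a block
preserve $c_1,c_2,b,\lo,\hi$. Traversing the block thus emits $\bar w$ if
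$\hi-\lo\ge2$ on entry, and $w$ otherwise.

A \emph{round} consists of a start block for $(u,u)$, an abort block for
$(v,v)$, and a block $B_r$ for $(u,v)$ for each state $r$ of $M$. The start
block leads to $B_{\mathit{init}}$ under the constraint
$c_1'=c_2'=0\wedge b'\ge0\wedge\lo'=\hi'$. A transition of $M$ from $r$ to $r'$
on counter $c_j$ leads from the end of $B_r$ to the beginning of $B_{r'}$. It
preserves the other counter, requires $b>b'\ge0$, and requires
\begin{align*}
&\lo'=c_j<c_j'=\hi'&&\text{for an increment,}\\
&\hi'=c_j>c_j'=\lo'\ge0&&\text{for a decrement,}\\
&c_j=c_j'=0\ \wedge\ \lo'=\hi'&&\text{for a zero test.}
\end{align*}
Every $B_r$ also leads unconditionally to the abort block. The round can be
left from the ends of $B_{\mathit{halt}}$ and of the abort block.

A round has no deadlock, and the budget forces it to end. It emits a nonempty
product of copies of $u$ and $v$. If $M$ halts, an exact simulation emits only
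copies of $u$, and so a word equivalent to $u$. If $M$ does not halt, every
traversal aborts or makes an inexact update. By \eqref{eq:trap} it then emits a
word equivalent to $v$.

Suppose that \eqref{eq:once} fails, so $\alpha u\eta\in L$ and
$\alpha v\eta\notin L$ with $\eta$ finite or ultimately periodic. Let the GCS
emit $\alpha$, run one round, and emit $\eta$. Fixed words are emitted by blocks
for pairs $(w,w)$, and empty blocks are omitted. The part for $\eta$ is a lasso,
or a chain that ends in a deadlock showing the last bit vector of $\eta$. If $M$
halts, some maximal path has its trace in $L$. Otherwise none does.

Suppose instead that \eqref{eq:often} fails, so $\alpha(u\eta)^\omega\in L$ and
$\alpha(v\eta)^\omega\notin L$. Let the GCS emit $\alpha$ and then alternate
forever between a round and $\eta$. Its maximal paths have traces
$\alpha w_1\eta w_2\eta\cdots$, where the $w_i$ are emitted by rounds. If $M$
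halts, all $w_i$ can be equivalent to $u$. Otherwise all are equivalent to $v$.
By Lemma~\ref{lem:order}, point 2, the formula again holds at the initial
valuation if and only if $M$ halts.
\end{proof}

\section{Decidability of Model Checking Tame Modalities}
We first remove constants. Replace each $c\in\Const$, in the system and in the
formula, by a new variable that every step preserves. The original system is
the part of the new one in which these variables have their intended values.
From now on all clauses relate two variables, and $n$ denotes the number of
variables, including the new ones.

For $c\in\Z$ and $d\in\N$, the \emph{stretching} $\sigma_{c,d}:\Z\to\Z$ fixes
all numbers up to $c$ and adds $d$ to the others. It preserves positive
clauses, so it maps every path to a path with the same actions. This
monotonicity goes back to \cite{Cer94}.

Up to and including Lemma~\ref{lem:char}, we fix a formula
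$\E_L(\psi_1,\dots,\psi_k)$ with $L$ tame, and a number $K$ such that all sets
$\DEN{\psi_i}$ and all relations $\step{a}$ are $K$-invariant. In particular,
translating a path does not change its word. Stretching it may do so.

\subsection{Widening paths}
Tameness implies that among many possible changes to a word, some nonempty
selection is harmless. To bound how many are needed we use the following result
of Jecker \cite[Theorems 1 and 2]{Jec21}: every sequence of
$(r\cdot2^{4m^2})^{(m^2+m+2)/2}$ boolean $m\times m$ matrices has $r$
consecutive nonempty factors whose products are the same idempotent matrix. Let
$N$ be this number for $m=4q$ and $r=3s$. Then $N=2^{O(q^4)}$.

\begin{lemma}\label{lem:exchange}
Let $u_i,v_i\in\Sigma^+$ be parallel, for $1\le i\le N$. There is a nonempty
$J\subseteq\{1,\dots,N\}$ such that $u_1\cdots u_N\preceq w_1\cdots w_N$, where
$w_i=v_i$ for $i\in J$ and $w_i=u_i$ otherwise.
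\end{lemma}
\begin{proof}
Apply Jecker's result to the block diagonal matrices formed from the profiles
of $u_i$ and $v_i$. We obtain $3s$ consecutive nonempty ranges of indices. Let
$U_l$ and $V_l$ be the products of the $u_i$ and of the $v_i$ over the $l$-th
range. All $U_l$ have the same idempotent profile, and so do all $V_l$.

Choose $1\le j\le s$ such that $v=(U_1V_1U_1)^j$ has an idempotent profile, and
let $u=U_1^{3j}$. These words are parallel and satisfy \eqref{eq:trap}. Since
$L$ is tame,
\[
U_1U_2\cdots U_{3j}\ \simeq\ u\ \preceq\ v\ \simeq\
(U_1V_2U_3)\cdots(U_{3j-2}V_{3j-1}U_{3j}).
\]
Let $J$ be the union of the ranges numbered $2,5,\dots,3j-1$.
\end{proof}

We want to enlarge a gap between the values at the two ends of a path. The path
may cross this gap many times, and a single stretching would affect all
crossings at once. We therefore allow the place of the stretching to vary along
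the path.

\begin{definition}[Widening]
Let $\pi$ be a path with valuations $\nu_0,\dots,\nu_m$, where $m\ge1$, and let
$I$ be a finite interval of integers. A \emph{$d$-widening of $\pi$ at $I$} is a
path $\pi'$ with valuations $\nu_0',\dots,\nu_m'$ such that
\begin{enumerate}
\item $\word(\pi)\preceq\word(\pi')$, and
\item every \emph{displacement} $\nu_t'(x)-\nu_t(x)$ lies in $[0,d]$. It is $0$
if $\nu_t(x)<\min I$, and it is $d$ if $\nu_t(x)>\max I$.
\end{enumerate}
\end{definition}
A widening at a subinterval of $I$ is also a widening at $I$. Put
$T_r=(N+1)^rK$.

\begin{lemma}\label{lem:widen}
Let $I$ be an interval of $T_r$ integers and $\pi$ a finite path of positive
length. Suppose that the first and last valuations of $\pi$ have no value in
$I$, and that no valuation of $\pi$ maps more than $r$ variables into $I$. Then
$\pi$ has a $d$-widening at $I$ for every $d\ge T_r$.
\end{lemma}
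\begin{proof}
We use induction on $r$. For $r=0$ take $\sigma_{c,d}\pi$ with $c\in I$. Values
on opposite sides of $I$ are more than $K$ apart, so each valuation stays in
its $\equiv_K$-class and the word is unchanged.

Let $r>0$ and $T=T_{r-1}$. Split $I$ into intervals $I_0<I_1<\dots<I_N$ of $T$
integers each. Call a position of $\pi$ \emph{$j$-full} if its valuation maps
$r$ variables into $I_j$. Such a valuation has no value in $I\setminus I_j$.
This gives the following observation.
\begin{itemize}
\item[$(*)$] Let $\rho$ be a subpath of positive length, each of whose ends is
full or is an end of $\pi$. If $\rho$ has no $j$-full position, then the
induction hypothesis applies to $\rho$ and $I_j$.
\end{itemize}

Cut $\pi$ into pieces at all $0$-full and all $N$-full positions. We construct
a $d$-widening of each piece at $I$ that displaces the values in $I$ by $0$ at
a $0$-full end and by $d$ at an $N$-full end. This determines the new end
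valuations, so the widened pieces fit together and form a widening of $\pi$.

If a piece has no $N$-full position, widen it at $I_N$, using $(*)$. Otherwise,
if it has no $0$-full position, widen it at $I_0$. Both choices give the
required displacements.

Any remaining piece has one $0$-full end, one $N$-full end, and no other
position of either kind. Go through its positions starting from the $0$-full
end, against the direction of the steps if necessary. Mark each $j$-full
position for which $j$ exceeds the indices of all full positions met before.
The marked positions $t_0,\dots,t_m$ have indices $0=j_0<\dots<j_m=N$, and
$t_0,t_m$ are the ends of the piece. Let $\rho_i$ be the subpath between
$t_{i-1}$ and $t_i$. It has no $0$-full position if $i>1$, no $N$-full position
if $i<m$, and no $j$-full position with $j_{i-1}<j<j_i$.

\medskip\noindent\emph{Distributing the displacement.}
We choose paths $\rho_i'$ and numbers $d_i$ with $d_1+\dots+d_m=d$, each of
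which is $0$ or at least $T$.

Suppose first that $j_i>j_{i-1}+1$ for some $i$. Fix one such $i$, put $d_i=d$,
and use $(*)$ to obtain a $d$-widening $\rho_i'$ of $\rho_i$ at
$I_{j_{i-1}+1}$. For $l\ne i$ put $d_l=0$ and $\rho_l'=\rho_l$.

Otherwise $m=N$ and $j_i=i$ for all $i$. Put $c_i=\max I_{i-1}$. Apply
Lemma~\ref{lem:exchange} to the parallel words $u_i=\word(\rho_i)$ and
$v_i=\word(\sigma_{c_i,K}\rho_i)$, listed in the order in which the $\rho_i$
occur on $\pi$. Let $J$ be the set of those $i$ that it selects. As $J$ is
nonempty and $d\ge NT$, we can choose $d_i\ge T$ for $i\in J$ and $d_i=0$ for
$i\notin J$, with sum $d$. Put $\rho_i'=\sigma_{c_i,d_i}\rho_i$. For $i\in J$
its word is $v_i$, because $d_i\ge K$ implies
$\sigma_{c_i,d_i}\nu\equiv_K\sigma_{c_i,K}\nu$ for all $\nu$.

In both cases the word of the piece is $\preceq$ the product of the words of
the $\rho_i'$, taken in path order. Moreover, $\rho_i'$ displaces each value of
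$\rho_i$ by an amount in $[0,d_i]$. This amount is $0$ for values up to
$\max I_{j_{i-1}}$, and it is $d_i$ for values from $\min I_{j_i}$ on.

\medskip\noindent\emph{Making the ends meet.}
Put $d_i^-=\sum_{l<i}d_l$ and $d_i^+=\sum_{l>i}d_l$. Each of these is $0$ or at
least $T$. Widen $\rho_i'$ by $d_i^+$ at $I_N+d_i$, and then widen the result
by $d_i^-$ at $I_0$. A widening by $0$ is omitted.

The induction hypothesis permits both operations. If $d_i^+>0$ then $i<m$, so
$(*)$ applies to $\rho_i$ and $I_N$. A value of $\rho_i'$ lies in $I_N+d_i$
exactly when the corresponding value of $\rho_i$ lies in $I_N$, so the
hypothesis carries over. If $d_i^->0$ then $i>1$, so $(*)$ applies to $\rho_i$
and $I_0$. The preceding operations fix all values up to $\max I_0$ and
decrease no value, so this hypothesis carries over as well.

All total displacements lie in $[0,d]$. They are $0$ below $I$ and
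$d_i+d_i^++d_i^-=d$ above $I$. The values in $I$ at position $t_{i-1}$ are
displaced by $d_i^-$, and those at position $t_i$ by $d_i^-+d_i$. Hence the new
subpaths agree at their common ends, and the values in $I$ are displaced by $0$
at $t_0$ and by $d$ at $t_m$. The last two operations can only increase words
with respect to $\preceq$. We have obtained the required widening of the piece.
\end{proof}

For $H\ge B$, let $\bar a[B,H]$ be the tuple obtained from $\bar a$ by giving
length $H$ to every gap of length at least $B$, and then translating the
minimum to $0$. It is $\equiv_B$-equivalent to $\bar a$ and depends only on the
$\equiv_B$-class of $\bar a$.

\begin{corollary}\label{cor:inflate}
Let $B>T_n$, and let $\bar a$ be a tuple of valuations that includes the two
ends of a finite path $\pi$ of positive length. For all sufficiently large $H$,
the corresponding valuations in $\bar a[B,H]$ are joined by a path $\pi'$ of
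the same length with $\word(\pi)\preceq\word(\pi')$.
\end{corollary}
\begin{proof}
A gap of $\bar a$ of length $g\ge B$ has $T_n$ consecutive integers in its
interior. If $H\ge g+T_n$, then Lemma~\ref{lem:widen} with $r=n$ and $d=H-g$
changes its length to $H$ and leaves the other gaps as they are. Do this for
each such gap in turn, and translate.
\end{proof}

\subsection{Finite and infinite paths}
For $w\in\Sigma^+$, let $R_w$ be the set of pairs $(\nu,\nu')$ such that some
path $\pi$ of positive length from $\nu$ to $\nu'$ has $w\preceq\word(\pi)$. We
call $\pi$ a \emph{witness}. Define
\begin{equation}\label{eq:bound}
B_0=6nsT_n,\qquad B_{i+1}=B_i^{8n},\qquad
K'=B_{2n}=\bigl(6ns(N+1)^nK\bigr)^{(8n)^{2n}}.
\end{equation}

\begin{lemma}\label{lem:short}
Let $B\ge B_0$. Every $\equiv_B$-class that meets $R_w$ contains a pair with a
witness of length at most $s(6nB)^{3n}+1$.
\end{lemma}
\begin{proof}
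Among all witnesses for pairs in the class take a shortest one, with valuations
$\nu_0,\dots,\nu_m$. Suppose that $m-1>s(6nB)^{3n}$. Then there are $0<i<j<m$
such that $(\nu_0,\nu_i,\nu_m)\equiv_B(\nu_0,\nu_j,\nu_m)$ and the words of the
first $i$ and the first $j$ steps have the same profile. For large $H$ put
\[
(\mu,\mu',\mu'')=(\nu_0,\nu_i,\nu_m)[B,H]=(\nu_0,\nu_j,\nu_m)[B,H].
\]
Corollary~\ref{cor:inflate} turns the first $i$ steps into a path from $\mu$ to
$\mu'$, and the last $m-j$ steps into a path from $\mu'$ to $\mu''$. By
Lemma~\ref{lem:order}, point 1, their concatenation is a witness for
$(\mu,\mu'')\in R_w$. It is shorter than $m$, and
$(\mu,\mu'')\equiv_B(\nu_0,\nu_m)$. This contradicts minimality.
\end{proof}

\begin{lemma}\label{lem:inv}
The relation $R_w$ is $K'$-invariant. Every pair in $R_w$ has a witness all of
whose values are $K'$-close to that pair.
\end{lemma}
\begin{proof}
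Let $\bar a\in R_w$ and $\bar b\equiv_{K'}\bar a$. The tuple $\bar a$ has fewer
than $2n$ gaps, so for some $0\le i<2n$ no gap has its length in
$[B_i,B_{i+1})$. Put $B=B_i$. For all $H\ge B_{i+1}$ we then have
\[
\bar a[B,H]\equiv_{B_{i+1}}\bar a\equiv_{B_{i+1}}\bar b.
\]
By Lemma~\ref{lem:short}, some pair in the $\equiv_B$-class of $\bar a$ has a
witness of length $\ell\le s(6nB)^{3n}+1$. By Corollary~\ref{cor:inflate}, the
pair $\bar a[B,H]$ has a witness of the same length for large $H$. This witness
has $r=n(\ell-1)$ values at its inner positions, and
\[
(r+1)K\le n\ell K\le 2nsK\,(6nB)^{3n}\le B^{6n+1}\le B_{i+1}.
\]
Lemma~\ref{lem:extend} gives a $\equiv_K$-equivalent sequence of valuations
whose ends form $\bar b$ and whose values are $K'$-close to $\bar b$. By the
choice of $K$, this sequence is a path with the same word. So $\bar b\in R_w$.
The second claim is the case $\bar b=\bar a$.
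\end{proof}

An infinite path can be certified by a single pair of valuations. Call
$(\mu,\mu')$ \emph{expanding} if $\mu\equiv_{K'}\mu'$ and the variables can be
partitioned into possibly empty sets $V_-,V_0,V_+$ such that $\mu$ and $\mu'$
agree on $V_0$ and, in the list
\begin{equation}\label{eq:list}
\mu'(V_-),\quad\mu(V_-),\quad\mu(V_0),\quad\mu(V_+),\quad\mu'(V_+),
\end{equation}
every member of a later set exceeds every member of an earlier set by at least
$K'$. The set of expanding pairs is $K'$-invariant.

\begin{lemma}\label{lem:expand}\
\begin{enumerate}
\item Every infinite sequence $\mu_0,\mu_1,\dots$ of valuations contains an
expanding pair $(\mu_i,\mu_j)$ with $i<j$.
\item If $(\mu,\mu')$ is expanding, then there is a sequence
$\mu=\mu_0,\mu_1,\dots$ with $(\mu_t,\mu_{t+1})\equiv_{K'}(\mu,\mu')$ for all
$t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For point 1, pass to a subsequence within one $\equiv_{K'}$-class on which each
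variable tends to $-\infty$, is constant, or tends to $+\infty$. This defines
$V_-,V_0,V_+$. Choose $i$ large enough to separate the three middle sets of
\eqref{eq:list}, and then $j$ large enough to separate the outer two.

For point 2, put $D=K'+\max\mu-\min\mu$. Obtain $\mu_t$ from $\mu$ by adding
$tD$ on $V_+$ and subtracting $tD$ on $V_-$. The five sets \eqref{eq:list} for
$(\mu_t,\mu_{t+1})$ are again in this order and at least $K'$ apart. Within each
of them the differences are those of $\mu$. As $\mu\equiv_{K'}\mu'$, the claim
follows.
\end{proof}

\begin{lemma}\label{lem:char}
A valuation $\nu$ satisfies $\E_L(\psi_1,\dots,\psi_k)$ if and only if one of
the following holds for some $w,e\in\Sigma^+$ and valuations $\mu,\mu'$.
\begin{enumerate}
\item $\nu$ is a deadlock and $\beta(\nu)\in L$.
\item $(\nu,\mu)\in R_w$, $\mu$ is a deadlock, and $w\beta(\mu)\in L$.
\item $(\nu,\mu)\in R_w$, $(\mu,\mu')\in R_e$, the pair $(\mu,\mu')$ is
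expanding, and $we^\omega\in L$.
\end{enumerate}
Consequently $\DEN{\E_L(\psi_1,\dots,\psi_k)}$ is $(2n+1)K'$-invariant.
\end{lemma}
\begin{proof}
By \eqref{eq:once}, conditions 1 and 2 together express that some finite
maximal path from $\nu$ has its trace in $L$.

Assume condition 3. Lemmas~\ref{lem:expand} and \ref{lem:inv} give an infinite
$R_e$-chain from $\mu$. Concatenating witnesses yields an infinite path from
$\nu$, and its trace is in $L$ by Lemma~\ref{lem:order}, point 2.

Conversely, take an infinite path from $\nu$ with trace in $L$. By Ramsey's
theorem there are positions $0<t_0<t_1<\cdots$ such that the words between any
two of them have the same profile. By Lemma~\ref{lem:expand}, the valuations at
some $t_i<t_j$ form an expanding pair. Let $w$ be the word up to $t_i$ and $e$
the word from $t_i$ to $t_j$. Then $we^\omega\in L$, and condition 3 holds.

The set of deadlocks is $(n+1)K$-invariant by Lemma~\ref{lem:extend}, and
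$(n+1)K\le K'$. So for fixed $w,e$ each condition defines a $K'$-invariant set
of triples $(\nu,\mu,\mu')$. Take the union over $w,e$ and project away
$\mu,\mu'$ by Lemma~\ref{lem:extend}.
\end{proof}

The positive half of the dichotomy now follows by induction on formulae.

\begin{theorem}\label{thm:dec}
Model checking GCS is decidable for formulae $\psi$ all of whose modalities are
tame. The set $\DEN\psi$ is effectively gap definable.
\end{theorem}
\begin{proof}
Pad all automata in $\psi$ to the same number $q$ of states. Let $K_0\ge1$ be
the least number that exceeds $|g|$ for all clauses $x-y\ge g$ of the system
and of $\psi$. Put $K_{i+1}=(2n+1)K'$, where $K'$ is given by \eqref{eq:bound}
for $K=K_i$. Boolean connectives preserve invariance. By Lemma~\ref{lem:char},
every subformula in which modalities are nested at most $i$ deep therefore
defines a $K_i$-invariant set.

We evaluate a formula at a valuation $\nu$ by recursion. Clauses and boolean
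connectives are immediate. For a modality we test the conditions of
Lemma~\ref{lem:char}, computing $\beta$ by recursive calls.

Only the profiles of $w$ and $e$ matter, and we enumerate them. By
Lemma~\ref{lem:extend} with $\bar a=\bar b=\nu$, it suffices to try valuations
$\mu,\mu'$ whose values are $2nK'$-close to $\nu$. For the same reason, a
valuation with a successor has one whose values are $nK$-close to it. This
decides whether it is a deadlock.

To test whether a pair is in $R_w$, consider the finite graph whose vertices
consist of a profile and a valuation with values $K'$-close to the pair. An
edge performs a step of the GCS and multiplies the profile by that of the
emitted letter. We start from the first valuation with the identity matrix, and
ask whether a nonempty path reaches the second valuation with a profile that is
$\succeq w$. This test is correct by Lemma~\ref{lem:inv} and effective by
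Lemma~\ref{lem:order}.

Finally, let $h$ be the nesting depth of modalities in $\psi$. Evaluate $\psi$
on one member of each $\equiv_{K_h}$-class, and take the disjunction of the
constraints that define the satisfying classes. Substituting the original
constants for the variables that replaced them gives a gap formula for
$\DEN\psi$.
\end{proof}

\begin{remark}
If some arguments of a modality are positive gap constraints, a weaker
hypothesis suffices. Stretching never changes their bits from $1$ to $0$.
Tameness is used only in Lemma~\ref{lem:exchange}, and that lemma is applied
only to the words of paths and of their stretchings. So it is enough to exclude
those traps $(u,v)$ in which every such bit that is $1$ in $u$ is also $1$ in
$v$. For instance, $EG\,\mathcal C$ with $\mathcal C$ positive may be nested
freely with tame modalities.
\end{remark}

\subsection{An \EXPSPACE\ upper complexity bound}
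Let $z$ be the size of the input, including the automata, with numbers written
in binary. Recall that $n$ counts the variables and constants of the original
system, and that $h$ is the nesting depth of modalities.

\begin{theorem}\label{thm:space}
Model checking GCS against formulae with only tame modalities takes space
$(2n)^{O(nh)}z^{O(1)}$. In particular it is in \EXPSPACE, and it is in \PSPACE\
when $n$ and $h$ are fixed.
\end{theorem}
\begin{proof}
The numbers $\log K_0$, $\log s$ and $\log N$ are polynomial in $z$. By
\eqref{eq:bound},
\[
\log K_{i+1}\le(8n)^{2n}\bigl(\log K_i+z^{O(1)}\bigr),
\qquad\text{so}\qquad
\log K_h\le(8n)^{2nh}z^{O(1)}.
\]
Consider the recursive evaluation in the proof of Theorem~\ref{thm:dec}. Its
depth is at most $z$. A call at $\nu$ handles only values that are
$O(nK_h)$-close to $\nu$. All valuations and profiles that occur can therefore
be stored in space polynomial in $z$ and $\log K_h$. The graph for $R_w$ is not
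stored. We search it with Savitch's algorithm and recompute edges on demand.
Together with Lemma~\ref{lem:order}, point 3, this bounds the space for each
level of the recursion by a polynomial in $z$ and $\log K_h$.
\end{proof}

The problem remains in \EXPSPACE\ if tame modalities are written as LTL
formulae, as they are in CTL*. The standard translation into automata increases
$z$ exponentially, but changes neither $n$ nor $h$.

\begin{corollary}[Dichotomy]
Let $\mathcal M$ be a finite set of modalities. Model checking GCS against
formulae over $\mathcal M$ is in \EXPSPACE\ if all members of $\mathcal M$ are
tame, and is undecidable otherwise. Which case holds can be decided in
polynomial space from automata for $\mathcal M$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:undec} and \ref{thm:space} with
Lemma~\ref{lem:order}, point 3.
\end{proof}

\section{Applications}
Mayr and Totzke used EF to decide strong and weak bisimilarity between GCS and
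finite systems. Weak bisimilarity ignores divergence, that is, infinite
sequences of the internal action $\tau$. With tame modalities we can take it
into account. Write $\Rightarrow$ for the reflexive and transitive closure of
$\step\tau$.

\begin{definition}[cf.\ \cite{GW96,GLT09}]
An equivalence $P$ on the states of a labeled transition system is
\emph{consistent} if $p\,P\,r$ implies the following.
\begin{enumerate}
\item If $p\step{a}p'$, where $a\ne\tau$ or $p'$ is outside the class of $p$,
then some $\tau$-path within this class leads from $r$ to a state $r''$ with
$r''\step{a}r'$ and $p'\,P\,r'$.
\item If some infinite $\tau$-path from $p$ stays within the class of $p$, then
so does some infinite $\tau$-path from $r$.
\end{enumerate}
Two states are \emph{branching bisimilar with explicit divergence} if a
consistent equivalence relates them.
\end{definition}

The two conditions have the shapes of $EU$ and $EG$, which are not tame. They
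can nevertheless be expressed, because the relevant classes are convex along
$\tau$-paths. The proof adapts the characteristic formulae of Jan\v{c}ar,
Ku\v{c}era and Mayr \cite{JKM01}, using the familiar refinement by signatures.

\begin{theorem}
Given a GCS and a state $f$ of a finite labeled transition system $F$, the set
of valuations that are branching bisimilar with explicit divergence to $f$ is
effectively gap definable. In particular, this equivalence is decidable between
GCS and finite systems.
\end{theorem}
\begin{proof}
We work in the disjoint union of the two systems and define equivalences $P_i$
of finite index. Let $P_0$ relate all states. The signature $\sig_i(p)$
consists of
\begin{itemize}
\item all $(C,a,C')$, for $P_i$-classes $C,C'$ with $a\ne\tau$ or $C\ne C'$,
such that $p\Rightarrow p'\step{a}p''$ for some $p'\in C$ and $p''\in C'$;
\item all $P_i$-classes that some infinite $\tau$-path from $p$ visits
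infinitely often.
\end{itemize}
Let $p\,P_{i+1}\,r$ if $p\,P_i\,r$ and $\sig_i(p)=\sig_i(r)$. By induction, we
can compute a finite list of formulae whose nonempty denotations are the
$P_i$-classes. They are built from $\mathit{true}$, boolean connectives and the
tame modalities $\langle a\rangle$, $\langle\tau^*\rangle$ and $EGF_\tau$ of
Example~\ref{ex:tame}. We need two facts.

First, the classes are convex: if $p\Rightarrow p'\Rightarrow p''$ and
$p\,P_i\,p''$, then $p\,P_i\,p'$. This follows by induction on $i$ from
$\sig_i(p)\supseteq\sig_i(p')\supseteq\sig_i(p'')$.

Second, every consistent $P$ is contained in every $P_i$. Assume
$P\subseteq P_i$ and $p\,P\,r$. By condition 1, each $\tau$-path from $p$ is
matched by a $\tau$-path from $r$ through the same sequence of $P$-classes, up
to repetition. An infinite path is matched by an infinite one. This is automatic
if the class changes infinitely often, and follows from condition 2 otherwise.
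Condition 1 also matches the last step in a triple of the signature. By
symmetry $\sig_i(p)=\sig_i(r)$, so $P\subseteq P_{i+1}$.

As $F$ is finite, we can compute an $i$ such that $P_i$ and $P_{i+1}$ agree on
$F$. For $r\in F$ let $\chi_r$ define the $P_{i+1}$-class of $r$. We claim that
$\nu$ is equivalent to $f$ exactly when it satisfies
\[
\chi_f\ \wedge\ \neg EF\,\neg\bigvee_{r\in F}\chi_r .
\]
If a consistent $P$ relates $\nu$ to $f$, then by condition 1 it relates every
valuation reachable from $\nu$ to a state of $F$. The formula then holds by the
second fact.

Conversely, assume that the formula holds. Let $Z$ consist of $F$ and the
valuations reachable from $\nu$. Every member of $Z$ is $P_{i+1}$-equivalent to
a state of $F$, so $P_i$ and $P_{i+1}$ agree on $Z$. Thus $P_i$-equivalent
members of $Z$ have equal signatures. By convexity, a $\tau$-path that ends in
its initial class, or returns to it infinitely often, never leaves it. Equality
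of signatures therefore gives conditions 1 and 2. Since $Z$ is closed under
steps, the restriction of $P_i$ to $Z$, extended by singleton classes, is
consistent. It relates $\nu$ to $f$.

Theorem~\ref{thm:dec} now completes the proof.
\end{proof}

\section{Conclusion and Open Questions}
For logics built from gap clauses, boolean connectives and regular modalities,
traps are the only source of undecidability over GCS. A modality with a trap
can reject a path for one inexact update among arbitrarily many exact ones, and
this suffices to simulate a counter machine. Without traps, large gaps can be
widened, every formula defines a gap definable set, and model checking takes
exponential space.

We have proved no complexity lower bounds on the decidable side, and it would
be interesting to classify individual tame modalities by their complexity. Our
argument depends on the finiteness of the set of profiles, so it leaves open
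which non-regular path properties are decidable. It also does not address
equivalence checking between two GCS.

\end{document}
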